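# Bayesian Contrastive Learning with Exponentially Small Estimation Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised contrastive learning draws its negatives from unlabeled data, so some of them belong to the class of the anchor. The Bayesian contrastive loss (BCL) of Liu, Wang and Li corrects for this with rank-based weights, and comes with an $O(N^{-1/2})$ bound on the gap between its expectation and its limit form. Recent analyses of InfoNCE reach $O(1/N)$. This paper shows that, with the same model and the same $N$ unlabeled scores, the gap can be made exponentially small, and finds the best exponent. The exponent is an explicit function of the class prior, the encoder's separation parameter and the temperature. It is approached by losses that differ from BCL by $O(1/N)$ on every batch, and no loss of bounded variance exceeds it. We also find the best exponent without a variance constraint. Finally, we show that the optimal error against the supervised loss with $N$ true negatives is $e^{-\Theta(N)}$, while that of BCL is $\Theta(1/N)$, whenever the encoder is better than chance.

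## 1 Introduction

Contrastive methods learn representations by comparing an anchor with one positive and many negatives (van den Oord et al., 2018; Chen et al., 2020). Without labels, the negatives are taken from the whole data set. Those that share the anchor's class are *false negatives*, and they move the training objective away from the supervised one.

BCL (Liu et al., 2023) re-weights each unlabeled score by an estimate of the posterior probability that it is a true negative. Its main guarantees are consistency as $N\to\infty$ and an estimation error of order $N^{-1/2}$. This error is a difference between expected losses. It therefore persists however many batches are averaged, which makes it natural to ask how small it can be at a given batch size.

In this work, we show that the answer is exponential in $N$ and compute the exponent. The expectation of any loss is a polynomial of degree at most $N$ in the unknown score distribution. The problem is thus one of polynomial approximation on an infinite-dimensional simplex, with a constraint on the size of the estimator. We locate the nearest complex singularity of the target, reduce the target to functions of $o(N)$ variables, and determine the largest degree that can be used without inflating the loss. A matching lower bound shows that the resulting exponent is optimal.

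## 2 Related Work

Fix an anchor and let $s$ be the exponentiated similarity score of its positive. With i.i.d. true negative scores $X_i^-$ of mean $\theta$, the supervised contrastive loss and its limit form are

$$
\mathcal L_{\rm Sup}=\mathbb E\log\Big(1+\frac1s\sum_{i=1}^NX_i^-\Big),\qquad 
\mathcal L_{\rm Lim}=\log\Big(1+\frac{N\theta}{s}\Big). \tag{1}
$$

The debiased loss of Chuang et al. (2020) approximates $\mathcal L_{\rm Lim}$ within $O(N^{-1/2}+K^{-1/2})$ using $K$ further positives. They also give an exact formula for $\mathcal L_{\rm Sup}$, which needs at least $N$ positives. Liu et al. (2023) need no further positives and state the bound $\tau^-\sqrt{2\pi/N}$. Their proof treats the weights as exact density ratios, whereas their algorithm computes them from ranks. We analyze the rank-based weights. When negatives are drawn directly from the target population, Wang and Isola (2020) obtain $O(N^{-1/2})$ for InfoNCE, and Li et al. (2026) and Whiteley (2026) improve this to $O(1/N)$. These are the fastest rates we know of for this gap.

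In statistics, jackknife and bootstrap corrections of fixed order $k$ give bias $O(N^{-k})$ for smooth functions (Jiao et al., 2018). For functionals on Banach spaces, see Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The idea of estimating an approximating polynomial without bias, and its conflict with variance, comes from entropy estimation (Paninski, 2003; Jiao et al., 2015; Wu and Yang, 2016). For an analytic function of a single coin bias, truncating the simulations of Nacu and Peres (2005) gives exponentially small bias, without identifying the best exponent.

Our complex domains come from the Bernstein–Walsh theory of Siciak (1962) and the extremal functions of Lundin (1985) and Baran (1992). That theory concerns a fixed dimension and does not constrain the estimator, so we prove the dimension-dependent bounds that we need.

## 3 The Proposed Method

### 3.1 Sampling Populations and Estimation Error

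We use the model under which the guarantees of Liu et al. (2023) are derived, with their hardness parameter at $\beta=1/2$ as in those guarantees. Scores lie in $[m,M]$, where $m>0$. We put $\eta=m/(M-m)$ and assume $\eta\le3$. For scores $e^{\cos/t}$, this covers every temperature $t\le6.9$.

Let $\phi$ be an unknown continuous density on $[m,M]$. A true negative score is the minimum of two draws from $\phi$ with probability $\alpha\in[1/2,1]$, and their maximum otherwise. For a false negative, the two probabilities are exchanged. An unlabeled score is a false negative with probability $\tau^+\in(0,1/2]$, and $\tau^-=1-\tau^+$. The parameters $\alpha$ and $\tau^+$ are known. Set

$$\delta=2\alpha-1,\qquad \kappa=\delta(\tau^--\tau^+).$$

Either $0\le\kappa<\delta\le1$ or $\kappa=\delta=0$.

If $\phi$ has survival probability $S$ at some point, then an unlabeled score has survival probability $(1-\kappa)S+\kappa S^2$ there, and a true negative has $(1-\delta)S+\delta S^2$. Let $\mu$ be the unlabeled law and $v_\mu(y)=\mu((y,M])$. The true negative survival function is then $h(v_\mu(y))$, where

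$$
S(v)=\frac{2v}{1-\kappa+\sqrt{(1-\kappa)^2+4\kappa v}},\qquad h(v)=(1-\delta)S(v)+\delta S(v)^2 . \tag{2}
$$

In particular,

$$\theta(\mu)=m+\int_m^Mh(v_\mu(y))\,dy. \tag{3}$$

Since $S$ is a smooth diffeomorphism of $[0,1]$, $\mu$ ranges over all laws with a continuous density.

Let $X_1,\dots,X_N$ be i.i.d. from $\mu$, with order statistics $X_{(i)}$ and empirical measure $\hat\mu$. The BCL weight is the density ratio $h'$ evaluated at the empirical survival function, so

$$\ell_{\rm BCL}=\log\Big(1+\frac1s\sum_{i=1}^Nh'(1-i/N)\,X_{(i)}\Big). \tag{4}$$

A *loss* is any measurable real function $\ell_N(s,X_1,\dots,X_N)$. For $s\in[m,M]$, its *estimation error* is

$$
\mathrm{Err}_\bullet(\ell_N)=\sup_\mu\big|\mathbb E_\mu\ell_N-\mathcal L_\bullet(\mu)\big|,\qquad \bullet\in\{\mathrm{Lim},\mathrm{Sup}\},
$$

taken to be infinite if $\ell_N$ fails to be integrable for some $\mu$. As in the proof of Liu et al., the anchor and the positive are held fixed. Our upper bounds are uniform in $s$. They therefore also hold after averaging over anchors and positives, for every encoder that satisfies the model. Our lower bounds hold for each fixed $s$.

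A sequence of losses is *stable* if $\sup_\mu\mathbb E_\mu|\ell_N|\le e^{o(N)}$. Every sequence with bounded error and bounded variance is stable.

### 3.2 Calculation of the Corrected Loss

#### 3.2.1 Integral Form of the Target

Both targets can be written as

$$
\mathcal L(\mu)=\log\Big(1+\frac{Nm}s\Big)+\int\Psi_u(z_u(\mu))\,\pi(du),\qquad z_u(\mu)=\int_m^Me^{-u(y-m)}h(v_\mu(y))\,dy. \tag{5}
$$

For $\mathcal L_{\rm Lim}$, $\pi$ is the unit mass at $0$ and $\Psi_0(z)=\log(1+z/(m+s/N))$. For $\mathcal L_{\rm Sup}$, $\pi$ is Lebesgue measure on $(0,\infty)$ and

$$\Psi_u(z)=e^{-u(s+Nm)}\,\frac{1-(1-uz)^N}{u}.$$

The second case follows from $\log(b/a)=\int_0^\infty(e^{-ua}-e^{-ub})\,du/u$ and $\mathbb Ee^{-u(X^--m)}=1-uz_u(\mu)$.

#### 3.2.2 Reduction to Few Cells

Put $d=\lceil\sqrt N\rceil$ and $K=\lceil N/\sqrt{\log N}\rceil$. Divide $[m,M]$ into $d$ equal intervals, and let $\mu'$ be the image of $\mu$ under rounding up to this grid. The Taylor expansion of order $K$ of the integral in (5) about $z_u(\mu')$ is $\int f_\xi(\mu)\,d\xi$, where

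$$
f_\xi(\mu)=\frac{\Psi_u^{(k)}(z_u(\mu'))}{k!}\prod_{i=1}^ke^{-u(y_i-m)}\big[h(v_\mu(y_i))-h(v_{\mu'}(y_i))\big]. \tag{6}
$$

Here $\xi=(k,u,y_1,\dots,y_k)$. Integration in $\xi$ means summing over $0\le k\le K$ and integrating against $\pi(du)\,dy_1\cdots dy_k$.

The grid points and the $y_i$ cut $[m,M]$ into the singleton $\{m\}$ and half-open intervals. There are at most $d+K+1=o(N)$ such cells, and $f_\xi$ depends only on their masses.

#### 3.2.3 Unbiased Estimation of Polynomials

A *polynomial of degree at most $j$* is a functional $P(\mu)=\int g\,d\mu^{\otimes j}$ with $g$ bounded, measurable and symmetric. For $j\le N$, its U-statistic $\widehat P$ is the average of $g$ over all $j$-tuples of distinct sample indices. This is the unique symmetric statistic with $\mathbb E_\mu\widehat P=P(\mu)$ for all probability measures $\mu$ (Halmos, 1946).

Regard $f_\xi$ as a function on the simplex of cell masses. Let $f_{\xi,j}$ be its component of degree $j$ in the orthogonal polynomial expansion for the uniform measure on that simplex. The corrected loss with degree fraction $\lambda\in(0,1]$ is

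$$
\ell_{N,\lambda}=\log\Big(1+\frac{Nm}s\Big)+\sum_{j\le\lambda N}\widehat P_j,\qquad P_j=\int f_{\xi,j}\,d\xi. \tag{7}
$$

**Complexity.** The loss (7) uses the same scores as BCL and needs no further encoder evaluations. It involves U-statistics of high degree, and we do not claim that it can be evaluated in polynomial time.

#### 3.2.4 Theoretical Analysis

For complex $v$, let $\Lambda(v)=|v|+|1-v|$. Define

$$
\sigma=\frac{-2\eta}{1-\delta+\sqrt{(1-\delta)^2-4\delta\eta}},\qquad r=(1-\kappa)\sigma+\kappa\sigma^2,
$$

$$
\gamma_*=\min\Big\{\log\frac1\kappa,\ \operatorname{arccosh}\Lambda(r)\Big\}. \tag{8}
$$

The number $\sigma$ may be complex, and $\log(1/0)=\infty$. For $\lambda\in[0,1]$ and $\gamma>0$, set

$$
I(\lambda)=\sup_{g\ge0}(\lambda g-\log\cosh g)=\tfrac{1+\lambda}2\log(1+\lambda)+\tfrac{1-\lambda}2\log(1-\lambda),
$$

$$
\lambda(\gamma)=\max\{\lambda\in[0,1]:I(\lambda)\le\gamma\lambda\},\qquad\lambda_*=\lambda(\gamma_*). \tag{9}
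$$

The ratio $I(\lambda)/\lambda$ increases strictly from $0$ to $\log 2$. Hence $\lambda(\gamma)>0$, and $\lambda(\gamma)=1$ exactly when $\gamma\ge\log2$.

Let $T_\gamma$ be the set of complex measures on $[m,M]$ with total mass $1$ and total variation at most $\cosh\gamma$. Then $T_0$ is the set of probability measures.

**Lemma 3.1 (Zero-Free Region).** *We have $\gamma_*>0$. For each $\gamma<\gamma_*$, formula (3) defines a bounded function on $T_\gamma$ whose values stay at a positive distance from $(-\infty,0]$.*

*Proof.* See Appendix A.1.

The number $\gamma_*$ marks the first singularity of $\log\theta$ among complex measures supported on $\{m,M\}$. Lemma 3.1 shows that no other measure produces an earlier one, although $\theta$ is nonlinear. This is why the following exponents are explicit.

**Theorem 3.2 (Optimal Estimation Error).**

*(a) For every $\rho<\gamma_*\lambda_*$, there are a constant $C$ and losses $\ell_N$ such that, for all $N$ and $s$,*

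$$\mathrm{Err}_{\rm Lim}(\ell_N)\le Ce^{-\rho N},\qquad |\ell_N-\ell_{\rm BCL}|\le C/N\ \text{ on every batch}.$$

*(b) Every stable sequence of losses satisfies $\mathrm{Err}_{\rm Lim}(\ell_N)\ge e^{-\gamma_*\lambda_*N-o(N)}$.*

*(c) Over all losses, $\inf_{\ell_N}\mathrm{Err}_{\rm Lim}(\ell_N)=e^{-\gamma_*N+o(N)}$.*

*Proof.* See Appendices A.3 and A.4.

The constant $C$ depends only on $\rho,\alpha,\tau^+,m,M$. By (a), the correction changes the standard deviation of BCL by at most $C/N$. By (b) and (c), stability lowers the exponent exactly when $\gamma_*<\log2$.

The limit form can itself differ from the supervised loss by order $1/N$, so we also treat $\mathcal L_{\rm Sup}$ directly. Let

$$\gamma_{\rm S}=\sup\big\{\gamma\in[0,\log(1/\kappa)):\ |1-h(v)|<1+\eta\text{ whenever }\Lambda(v)\le\cosh\gamma\big\}.$$

This is positive by continuity, because $0\le h\le1$ on $[0,1]$.

**Theorem 3.3 (Estimation of the Supervised Loss).** *For every $\rho<\gamma_{\rm S}\lambda(\gamma_{\rm S})$, there are a constant $C$ and losses with $\mathrm{Err}_{\rm Sup}(\ell_N)\le Ce^{-\rho N}$ and $|\ell_N-\ell_{\rm BCL}|\le C/N$ on every batch. If $\alpha>1/2$, there is a constant $C'$ such that every loss has $\mathrm{Err}_{\rm Sup}(\ell_N)\ge e^{-C'N}$.*

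*Proof.* See Appendices A.3 and A.5.

**Corollary 3.4 (Exact Rate of BCL).** *For both targets, $\mathrm{Err}_\bullet(\ell_{\rm BCL})=O(1/N)$. If $\alpha>1/2$, both errors are $\Theta(1/N)$.*

*Proof.* See Appendix A.6.

Exponential accuracy therefore requires a change to the BCL loss. A sharper analysis of BCL alone cannot deliver it.

## 4 Numerical Examples

Table 1 evaluates (8) and (9) for $[m,M]=[e^{-1/t},e^{1/t}]$ and $\tau^+=0.1$. The entries come from the formulas and involve no training experiments.

*Table 1. Optimal error exponents for $\mathcal L_{\rm Lim}$.*

| $t$ | $\alpha$ | All losses: $\gamma_*$ | $\lambda_*$ | Stable losses: $\gamma_*\lambda_*$ |
|---|---|---|---|---|
| 1 | 0.5 | 0.77 | 1 | 0.77 |
| 1 | 0.9 | 0.45 | 0.78 | 0.35 |
| 0.5 | 0.5 | 0.27 | 0.52 | 0.14 |
| 0.5 | 0.9 | 0.41 | 0.73 | 0.30 |

Either term in (8) can be the minimum: the first is active in row two, and the second in the other rows. When $\alpha=1/2$, BCL reduces to InfoNCE with correctly distributed negatives, and $\gamma_*=\log\coth(1/(2t))$. For fixed $\alpha<1$ and $t\to0$, the expansions $r\sim-\eta\frac{1-\kappa}{1-\delta}$ and $I(\lambda)\sim\lambda^2/2$ give

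$$\gamma_*\sim2\sqrt{\tfrac{1-\kappa}{1-\delta}}\;e^{-1/t},\qquad\gamma_*\lambda_*\sim8\,\tfrac{1-\kappa}{1-\delta}\,e^{-2/t}.$$

## 5 Conclusion

A correction of size $O(1/N)$ makes the estimation error of BCL exponentially small. For the limit form, we have determined the best exponent both with and without stability. For the supervised loss with $N$ negatives, our upper and lower bounds are both exponential, but their exponents do not match. Closing that gap, controlling the constants at practical batch sizes, and evaluating the correction efficiently remain open.

**Impact Statement.** This work is theoretical, and we foresee no direct societal harm from it.

## Appendix A: Theoretical Analysis

The appendix has six parts:

- A.1: Proof of Lemma 3.1
- A.2: Polynomial estimates
- A.3: Upper bounds in Theorems 3.2 and 3.3
- A.4: Lower bounds in Theorem 3.2
- A.5: Lower bound in Theorem 3.3
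- A.6: Proof of Corollary 3.4

### A.1 Proof of Lemma 3.1

Put $H=h+\eta$, so that $\theta(\mu)=\int_m^MH(v_\mu(y))\,dy$. Let $E=\{v:\Lambda(v)<\cosh\gamma_*\}$, an open ellipse with foci $0$ and $1$.

**Step 1: zeros and branch point.** This step is valid for every $\eta>0$. The number $\sigma$ is a root of $\delta x^2+(1-\delta)x+\eta$. If $\delta>0$, call the other root $\sigma'$. Then either $\sigma'\le\sigma<0$, or $\sigma'=\bar\sigma$ is nonreal. If $\kappa=0$, then $S(v)=v$ and these roots are the zeros of $H$.

If $\kappa>0$, put

$$c=\frac{1-\kappa}{2\kappa},\qquad v_b=-\kappa c^2,\qquad\zeta=S(v)+c=\sqrt{c^2+v/\kappa}.$$

The map $v\mapsto\zeta$ takes the plane cut along $(-\infty,v_b]$ conformally onto the right half-plane. Also $\Lambda(v_b)=\cosh\log(1/\kappa)$, so $E$ avoids the cut. With $\zeta_1=c+\sigma$ and $\zeta_2=c+\sigma'$,

$$H=\delta(\zeta-\zeta_1)(\zeta-\zeta_2),\qquad a:=\frac{\zeta_1+\zeta_2}2=c-\frac{1-\delta}{2\delta}\in(0,c].$$

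Since $\operatorname{Re}\zeta_1\ge a>0$, we have $\zeta(r)=\zeta_1$.

In all cases, therefore, $H(r)=0$, and the only other possible zero is $\bar r$ or a real number below $r<0$. Thus $H$ is holomorphic and nonzero on $E$. Since $H>0$ on $[0,1]$, we have $r\notin[0,1]$ and $\gamma_*>0$. Let $\arg H$ be the continuous branch on $E$ that vanishes on $[0,1]$.

**Step 2: an angle bound.** Call a polygonal path from $1$ to $0$ *short* if its length is less than $\cosh\gamma_*$. A short path lies in $E$. We claim that

$$\text{for }p\notin E,\text{ the total variation of }\arg(v-p)\text{ along a short path is less than }\pi. \tag{10}$$

Let $V$ be the variation accumulated along the path, and consider the unfolded path $|v-p|e^{i\min(V,\pi)}$. It is no longer than the original. If $V$ reaches $\pi$, the unfolded path joins $|1-p|$ to $-|p|$. Its length is then at least $\Lambda(p)\ge\cosh\gamma_*$, a contradiction.

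Now let $Q=(v-p_1)(v-p_2)$ be positive on $[0,1]$, with $p_1,p_2\notin E$. Along a short path, $\arg Q$ starts and ends at $0$ and has total variation less than $2\pi$. Hence

$$\max\arg Q-\min\arg Q<\pi\quad\text{along every short path}. \tag{11}$$

**Step 3: (11) also holds for $H$.** If $\kappa=0$, this follows directly from (10) or (11). Assume $\kappa>0$.

*Real roots.* Here $\zeta_2\le\zeta_1$ and $\zeta_1>0$. For $v\in E$ with $\operatorname{Im}v\ge0$,

$$0\le\arg(\zeta-\zeta_2)\le\arg(\zeta-\zeta_1)\le\arg(\zeta-\zeta_1)+\arg(\zeta+\zeta_1)=\arg(v-r).$$

By symmetry, $\arg H$ lies between $0$ and $2\arg(v-r)$ throughout $E$. The claim follows from (11) with $Q=(v-r)^2$.

*Nonreal roots.* Conjugating $\sigma$ if necessary, write $\zeta_1=a+ib$ with $b>0$. Write $\zeta=x+iy$ with $x>0$. Then $H/\delta=(\zeta-a)^2+b^2$. We first show that

$$v\in E\ \text{ and }\ x\le a\quad\Longrightarrow\quad|y|<b. \tag{12}$$

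Put $c_0=c$ and $c_1=c+1$. Then $\Lambda(v)/\kappa=\sum_{j=0}^1|\zeta-c_j||\zeta+c_j|$, which increases with $|y|$. If $|y|\ge b$, it follows that $\Lambda(v)/\kappa\ge F(x^2)$, where

$$F(X)=\sum_{j=0}^1\sqrt{(X+b^2-c_j^2)^2+4c_j^2b^2}.$$

Suppose first that $a^2+b^2\le c_0c_1$. We have $F'(X)=\sum_jq_j/\sqrt{q_j^2+4b^2}$ with $q_j=(X+b^2-c_j^2)/c_j$. For $X\le a^2$,

$$q_0+q_1=(c_0+c_1)\Big(\frac{X+b^2}{c_0c_1}-1\Big)\le0.$$

The map $q\mapsto q/\sqrt{q^2+4b^2}$ is odd and increasing, so $F'(X)\le0$. Thus $x\le a$ gives $\Lambda(v)\ge\kappa F(a^2)=\Lambda(r)$, and $v\notin E$.

Suppose next that $a^2+b^2>c_0c_1$. Since

$$a^2+b^2=(c+\sigma)(c+\sigma')=c_0c_1+(\eta-c)/\delta,$$

we get $c<\eta\le3$. Also $b^2>c_0c_1-c^2=c$. For $c\le3$ we have $(2c+1)^2\ge c(c+1)^2$, and so $(c_0+c_1)^2b^2\ge c_0^2c_1^2$. The triangle inequality in $\mathbb R^2$ now gives

$$F(X)^2\ge(c_1^2-c_0^2)^2+4(c_0+c_1)^2b^2\ge(c_0^2+c_1^2)^2=(\Lambda(v_b)/\kappa)^2.$$

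Again $v\notin E$, which proves (12).

We have $\operatorname{Re}H/\delta=(x-a)^2+b^2-y^2$ and $\operatorname{Im}H/\delta=2(x-a)y$. By (12), $H$ omits $(-\infty,0]$ on $E$. Hence $\arg H\in(-\pi,\pi)$, and it has the sign of $(x-a)y$.

Suppose that two points $v_\pm$ of a short path satisfy $\arg H(v_+)-\arg H(v_-)\ge\pi$. After conjugating the path and exchanging the points if necessary, $\arg H(v_+)\ge\pi/2$ and $\arg H(v_-)<0$. Then $\operatorname{Re}H(v_+)\le0$, and (12) gives $x_+>a$ and $y_+>b$. There are two possibilities for $v_-$.

(i) $x_->a$ and $y_-<0$. Consider

$$Q=(v-r)(v-\bar r)=\frac{\kappa^2}{\delta}\,H\cdot\big((\zeta+a)^2+b^2\big).$$

The last factor omits $(-\infty,0]$, and its argument has the sign of $y$. Thus $\arg Q(v_+)-\arg Q(v_-)>\pi$, contradicting (11).

(ii) $x_-<a$ and $0<y_-<b$. We have

$$H=\frac\delta\kappa\,(v-r)\,\frac{\zeta-\bar\zeta_1}{\zeta+\zeta_1}.$$

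On the upper half of $E$, the argument $\psi$ of the last fraction lies in $(0,\pi)$ and satisfies

$$\cot\psi=\frac{x^2-a^2+(y+b)^2}{2a(y+b)}.$$

This exceeds $b/a$ at $v_+$ and is below $b/a$ at $v_-$, so $\psi(v_+)<\psi(v_-)$. On this half of $E$, $\arg H-\psi$ is a continuous branch of $\arg(v-r)$. Its values at $v_\pm$ differ by more than $\pi$, contradicting (10).

**Step 4: conclusion.** Fix $\gamma<\gamma_*$. The pairs $(v_1,v_2)$ with

$$|1-v_1|+|v_1-v_2|+|v_2|\le\cosh\gamma$$

form a compact set. On this set, $|H(v_i)|$ is bounded above and away from zero. By Step 3, $|\arg H(v_1)-\arg H(v_2)|\le\pi-\epsilon$ there, for some $\epsilon>0$.

If $\mu\in T_\gamma$ and $y_1\le y_2$, then $(v_\mu(y_1),v_\mu(y_2))$ is such a pair. Moreover $v_\mu(M)=0$. So all the values $H(v_\mu(y))$ lie in one closed sector of opening $\pi-\epsilon$ that contains the positive axis. Their integral $\theta(\mu)$ lies in the same sector. Projecting onto the bisector bounds $|\theta(\mu)|$ below, uniformly in $\mu$. Together with $|\arg\theta(\mu)|\le\pi-\epsilon$, this proves the lemma. ∎

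### A.2 Polynomial Estimates

Write $\|f\|_\gamma=\sup_{T_\gamma}|f|$. If $f$ depends only on the masses of $D\ge2$ cells, this is the supremum over

$$T^D_\gamma=\Big\{z\in\mathbb C^D:\sum z_i=1,\ \sum|z_i|\le\cosh\gamma\Big\}.$$

**Lemma A.1 (Finitely Many Cells).** *Let $P$ be a polynomial of degree at most $j$ in $D$ cell masses, and let $\gamma>0$.*

*(i) $\|P\|_\gamma\le e^{j\gamma}\|P\|_0$.*

*(ii) If $j\le N$, then $|\widehat P|\le\binom{N+D}De^{NI(j/N)}\|P\|_0$ on every batch.*

*(iii) If $f$ is holomorphic near $T_\gamma^D$ in the hyperplane $\sum z_i=1$, its orthogonal components satisfy*

$$\|f_j\|_0\le\frac{2}{1-e^{-\gamma}}\binom{2j+2D}{2D}e^{-\gamma j}\|f\|_\gamma,$$

*and $f=\sum_jf_j$ on $T^D_g$ for every $g<\gamma$.*

*Proof.* (i) This is the known Bernstein–Walsh inequality for the simplex. Let $\sum|z_i|=\cosh g$ with $0<g\le\gamma$, and choose $w_i$ with $w_i^2=z_i$. The vectors $\operatorname{Re}w$ and $\operatorname{Im}w$ are orthogonal, with lengths $\cosh(g/2)$ and $\sinh(g/2)$. So $w=x\cos\varphi+y\sin\varphi$ at $\varphi=ig/2$, for some real orthonormal $x,y$.

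Evaluating $P$ at the coordinatewise square of $x\cos\varphi+y\sin\varphi$ gives a trigonometric polynomial of degree at most $2j$. It is bounded by $\|P\|_0$ for real $\varphi$. By the maximum principle, it is bounded by $e^{2j|\operatorname{Im}\varphi|}\|P\|_0$ everywhere.

(ii) The statistic $\widehat P$ depends only on the vector $n$ of cell counts. Unbiasedness and homogeneity give

$$\sum_n\binom Nn\widehat P(n)\,z^n=\Big(\sum z_i\Big)^NP\Big(z\Big/\sum z_i\Big).$$

Fix $n$ and take $z$ on the torus $|z_i|=n_i/N$. If $|\sum z_i|=1/\cosh g$, part (i) bounds the right side by

$$e^{jg}(\cosh g)^{-N}\|P\|_0\le e^{NI(j/N)}\|P\|_0.$$

The case $\sum z_i=0$ follows by continuity. Cauchy's estimate then yields

$$\binom Nn\prod_i(n_i/N)^{n_i}\,|\widehat P(n)|\le e^{NI(j/N)}\|P\|_0 .$$

The factor multiplying $|\widehat P(n)|$ is the probability of the mode of a multinomial law with at most $\binom{N+D}D$ outcomes. It is therefore at least $\binom{N+D}D^{-1}$.

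(iii) Lift $f$ to the unit sphere of $\mathbb R^{2D}$ by $F(x)=f(x_1^2+x_2^2,\dots,x_{2D-1}^2+x_{2D}^2)$. The uniform measure on the sphere projects to the uniform measure on the simplex. The function $F$ is even, and its spherical harmonic component of degree $2j$ is

$$F_j(x)=d_j\,\mathbb E_{x'}\big[G_{2j}(x\cdot x')F(x')\big].$$

Here $x'$ is uniform, $d_j\le\binom{2j+2D}{2D}$ is the dimension of the space of harmonics, and $G_{2j}$ is the normalized Gegenbauer polynomial, with $|G_{2j}|\le1$ on $[-1,1]$ (Stein and Weiss, 1971, Chapter IV).

The projection commutes with rotations of each coordinate pair. Hence $F_j$ is the lift of a polynomial of degree at most $j$ that is orthogonal to all lower degrees. These polynomials sum to $f$ in $L^2$, so they are the $f_j$.

Write $x'=x\cos\varphi+y\sin\varphi$ with $y$ uniform on the unit sphere of $x^\perp$, and put $A(\varphi)=\mathbb E_yF(x')$. For complex $\varphi$ we have $\sum|x_i'|^2=\cosh(2\operatorname{Im}\varphi)$. Thus $A$ is even and $\pi$-periodic, and it is holomorphic and bounded by $\|f\|_\gamma$ for $|\operatorname{Im}\varphi|\le\gamma/2$. Consequently,

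$$A(\varphi)=\sum_{k\ge0}a_k\cos2k\varphi,\qquad|a_k|\le2e^{-k\gamma}\|f\|_\gamma.$$

The terms with $k<j$ are polynomials in $x\cdot x'$ of degree below $2j$ and contribute nothing to $F_j$. Summing the remaining terms proves the bound.

By (i), $\sum f_j$ converges uniformly on $T_g^D$ for each $g<\gamma$. Its sum equals $f$ on the real simplex, and hence on $T_g^D$ by the identity theorem. ∎

The binomial factor in (ii) is too large at low degrees. There we use a bound that is independent of dimension.

**Lemma A.2 (Low Degrees).** *Let $0<\epsilon_0\le\min(1,\cosh\gamma-1)$ and $C_0=16e^4/\epsilon_0^2$. Every polynomial $P$ of degree at most $N/(4C_0)$ satisfies, on every batch,*

$$|\widehat P-P(\hat\mu)|\le6C_0\|P\|_\gamma/N.$$

*Proof.* Fix the batch. Let $P$ have kernel $g$ of order $j\le N/(4C_0)$, and define

$$A_k(\nu_1,\dots,\nu_k)=\binom jk\int g\;d\nu_1\cdots d\nu_k\,d\hat\mu^{\otimes(j-k)}.$$

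Then $P(\hat\mu+\nu)=\sum_kA_k(\nu,\dots,\nu)$. If $\nu$ has mass zero and total variation $\|\nu\|\le\epsilon_0$, then $\hat\mu+\nu\in T_\gamma$. Cauchy's estimate and the polarization inequality, whose constant is $k^k/k!\le e^k$, give for measures of mass zero

$$|A_k(\nu_1,\dots,\nu_k)|\le\|P\|_\gamma\,(e/\epsilon_0)^k\prod_l\|\nu_l\|.$$

Now let $\nu_i$ be the unit mass at $X_i$ minus $\hat\mu$. Then $\|\nu_i\|\le2$ and $\sum_i\nu_i=0$. Expanding each unit mass as $\hat\mu+\nu_i$ gives

$$\widehat P-P(\hat\mu)=\sum_{k=1}^j\frac{(N-k)!}{N!}\sum_{i_1,\dots,i_k\text{ distinct}}A_k(\nu_{i_1},\dots,\nu_{i_k}).$$

The indicator that the indices are distinct equals $\det(\mathbf 1\{i_a=i_b\})_{a,b}$. Expand this determinant over permutations of $\{1,\dots,k\}$. A permutation with $q$ cycles contributes a signed sum over the $N^q$ tuples that are constant on its cycles. This sum vanishes if the permutation has a fixed point, because $\sum_i\nu_i=0$. In particular, the term $k=1$ vanishes.

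The sum of $N^q$ over permutations without fixed points is $k!$ times the coefficient of $x^k$ in $\exp(N\sum_{l\ge2}x^l/l)$. This function is at most $e^{Nx^2}$ for $0\le x\le1/2$. Taking $x=\sqrt{k/N}$ bounds the sum by $k!\,e^k(N/k)^{k/2}$.

Since $k!\,(N-k)!/N!\le(2k/N)^k$, the $k$-th term is at most

$$\|P\|_\gamma\,(C_0k/N)^{k/2}\le\|P\|_\gamma\,(C_0k/N)\,2^{2-k}.$$

Finally, $\sum_{k\ge2}k\,2^{2-k}=6$. ∎

### A.3 Upper Bounds in Theorems 3.2 and 3.3

Fix $0<\gamma<\gamma_*$ for the limit target, or $0<\gamma<\gamma_{\rm S}$ for the supervised target. All estimates below are uniform in $s$.

**Step 1: bounded analytic extension.** We show that there are $\epsilon,B>0$, independent of $N$ and $s$, with the following property. Each $\Psi_u$ is holomorphic on the $\epsilon$-neighborhood of $z_u(T_\gamma)$ and is bounded there by a number $B_u$, where $\int B_u\,\pi(du)\le B$.

For the limit target, $m+z_0(\mu)=\theta(\mu)$. Adding $s/N$ does not decrease the distance to $(-\infty,0]$, so the property follows from Lemma 3.1.

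For the supervised target, compactness gives $|1-h|\le1+\eta_1$ on $\{\Lambda\le\cosh\gamma\}$, for some $\eta_1\in[0,\eta)$. Define $\epsilon>0$ by $\eta_1(M-m)=m-2\epsilon$. From

$$1-uz_u(\mu)=e^{-u(M-m)}+\int_m^Mue^{-u(y-m)}\big(1-h(v_\mu(y))\big)\,dy$$

we obtain $|1-uz_u(\mu)|\le1+u(m-2\epsilon)$ on $T_\gamma$. On the $\epsilon$-neighborhood we therefore have $|1-uz|\le e^{u(m-\epsilon)}$, and also $|z|\le C$. Hence

$$|\Psi_u(z)|\le e^{-uNm}\,N|z|\,e^{Nu(m-\epsilon)}\le CNe^{-\epsilon Nu}=:B_u,$$

whose integral is $C/\epsilon$.

**Step 2: truncation.** Let $\mu\in T_\gamma$, so that $\mu'\in T_\gamma$ too. The function $h$ is bounded and Lipschitz on the convex set $\{\Lambda\le\cosh\gamma\}$. For $y$ inside a grid cell, $|v_\mu(y)-v_{\mu'}(y)|$ is at most the $|\mu|$-mass of that cell. Integrating in $y$ gives $|z_u(\mu)-z_u(\mu')|\le C/d$.

By Cauchy's estimate, the $k$-th Taylor coefficient of $\Psi_u$ at $z_u(\mu')$ is at most $B_u\epsilon^{-k}$. Put $L=\mathcal L-\log(1+Nm/s)$. For large $N$,

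$$
\Big\|L-\int f_\xi\,d\xi\Big\|_\gamma\le B\sum_{k>K}\Big(\frac C{\epsilon d}\Big)^k\le e^{-\frac13N\sqrt{\log N}}. \tag{13}
$$

Each factor of the product in (6) is bounded on $T_\gamma$, so

$$\int\|f_\xi\|_\gamma\,d\xi\le B\sum_{k\le K}C_1^k=e^{o(N)}$$

for a constant $C_1$.

**Step 3: error.** Let $D=d+K+1$ and $\varepsilon_N=D/N\to0$. The generating function $(1-x)^{-2D-1}$ at $x=e^{-\varepsilon_N/2}$ gives

$$\binom{2j+2D}{2D}\le e^{\varepsilon_Nj}\,(1-e^{-\varepsilon_N/2})^{-2D-1}=e^{\varepsilon_Nj+o(N)}.$$

Each $f_\xi$ is a holomorphic function of at most $D$ cell masses. Lemma A.1(iii) therefore yields, uniformly in $j\ge0$,

$$b_j:=\int\|f_{\xi,j}\|_0\,d\xi\le e^{-(\gamma-\varepsilon_N)j+o(N)}. \tag{14}$$

Since each $\widehat P_j$ is unbiased, (13) and (14) give

$$\mathrm{Err}_\bullet(\ell_{N,\lambda})\le e^{-\frac13N\sqrt{\log N}}+\sum_{j>\lambda N}b_j\le e^{-\gamma\lambda N+o(N)}. \tag{15}$$

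Taking $\lambda=1$ and letting $\gamma\uparrow\gamma_*$ proves the upper bound in Theorem 3.2(c).

**Step 4: size of the correction.** Assume now that $I(\lambda)<\gamma\lambda$. Take $C_0$ from Lemma A.2 with $\gamma/2$ in place of $\gamma$, and put $\lambda_0=\min(\lambda,1/(4C_0))$.

For $\lambda_0N<j\le\lambda N$, Lemma A.1(ii) and (14) give

$$|\widehat P_j|\le\binom{N+D}De^{NI(j/N)}b_j\le\exp\Big(N\big[I(j/N)-\gamma j/N\big]+o(N)\Big).$$

By convexity, the bracket is at most $(\lambda_0/\lambda)(I(\lambda)-\gamma\lambda)<0$. The sum of these terms is thus exponentially small on every batch.

Let $P=\sum_{j\le\lambda_0N}P_j$. By (13), (14) and parts (i) and (iii) of Lemma A.1,

$$\|L-P\|_{\gamma/2}\le e^{-\frac13N\sqrt{\log N}}+\sum_{j>\lambda_0N}e^{\gamma j/2}b_j,$$

which is also exponentially small. In particular, $\|P\|_{\gamma/2}\le B+1$ for large $N$. Lemma A.2 now gives $\widehat P=L(\hat\mu)+O(1/N)$, and so

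$$\ell_{N,\lambda}=\mathcal L_\bullet(\hat\mu)+O(1/N)\quad\text{on every batch}.$$

It remains to compare $\mathcal L_\bullet(\hat\mu)$ with BCL. We have

$$\theta(\hat\mu)=\sum_{i=1}^NX_{(i)}\big[h(1-\tfrac{i-1}N)-h(1-\tfrac iN)\big].$$

Thus $N\theta(\hat\mu)$, which is at least $Nm$, differs from the weighted sum in (4) by at most $M\max_{[0,1]}|h''|$. It follows that $\mathcal L_{\rm Lim}(\hat\mu)=\ell_{\rm BCL}+O(1/N)$. A second-order Taylor expansion of the logarithm in (1) gives $|\mathcal L_{\rm Sup}-\mathcal L_{\rm Lim}|\le M^2/(2m^2N)$ at every probability measure. Hence $|\ell_{N,\lambda}-\ell_{\rm BCL}|=O(1/N)$ for both targets.

**Step 5: choice of parameters.** Given $\rho<\gamma_*\lambda_*$, choose $\lambda<\lambda_*$ and then $\gamma<\gamma_*$ so that $\gamma\lambda>\max(\rho,I(\lambda))$. Use $\ell_{N,\lambda}$ for large $N$ and $\ell_{\rm BCL}$ for the finitely many other $N$. Then (15) and Step 4 prove Theorem 3.2(a). The same choice with $\gamma_{\rm S}$ in place of $\gamma_*$ proves the upper bound in Theorem 3.3. ∎

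### A.4 Lower Bounds in Theorem 3.2

**Step 1: a one-parameter family.** Fix $\eta'>\eta$, and let $\gamma'$ be given by (8) with $\eta'$ in place of $\eta$. Continuity of the roots gives $\gamma'\to\gamma_*$ as $\eta'\downarrow\eta$. For large $N$,

$$M':=m+(m+s/N)/\eta'\le M.$$

Let $\nu_0$ and $\nu_1$ have continuous densities supported in $[m,m+\iota]$ and $[M'-\iota,M']$, where $\iota=e^{-N^2}$. Put $\mu_v=(1-v)\nu_0+v\nu_1$. By (3),

$$\theta(\mu_v)+s/N=(M'-m)(h(v)+\eta')+O(\iota).$$

Uniformly in $v\in[0,1]$, we therefore have

$$\mathcal L_{\rm Lim}(\mu_v)=\text{const}_N+J(v)+O(\iota),\qquad J=\log(h+\eta').$$

The function $J$ does not depend on $N$.

For a loss with finite error, conditioning on the number of draws from $\nu_1$ gives real numbers $\beta_k$ such that

$$p(v):=\mathbb E_{\mu_v}\ell_N=\sum_{k=0}^N\beta_k\binom Nkv^k(1-v)^{N-k}. \tag{16}$$

Substitute $v=(1-\cos\varphi)/2$, so that $\Lambda(v)=\cosh\operatorname{Im}\varphi$. Let $p_j$ and $J_j$ be the Fourier coefficients in $\varphi$. For $j\ge1$,

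$$\mathrm{Err}_{\rm Lim}(\ell_N)\ge|J_j|-|p_j|-O(\iota). \tag{17}$$

**Step 2: coefficients of the target.** We claim that among any three consecutive large integers, one satisfies

$$|J_j|\ge e^{-\gamma'j}\,j^{-O(1)}. \tag{18}$$

We use the following form of singularity analysis (Flajolet and Sedgewick, 2009, Theorem VI.5). Suppose that a power series extends holomorphically to a disc of radius greater than $R$, slit radially outward from finitely many points $w_i$ of modulus $R$. Suppose that near each $w_i$ it equals a holomorphic function plus $(C_i+o(1))(1-w/w_i)^{a_i}$, where $C_i\ne0$ and $a_i\in\mathbb R\setminus\{0,1,2,\dots\}$. Then its $j$-th coefficient is

$$\sum_i(C_i+o(1))\,\frac{w_i^{-j}\,j^{-a_i-1}}{\Gamma(-a_i)}.$$

Put $w=e^{i\varphi}$, so that $v=(2-w-w^{-1})/4$, and consider

$$w\frac{d}{dw}J(v(w))=\sum_{j\in\mathbb Z}jJ_jw^j.$$

By Step 1 of Appendix A.1, this function is holomorphic for $e^{-\gamma'}<|w|<e^{\gamma'}$. Its part with negative powers is holomorphic for $|w|>e^{-\gamma'}$, and the map $w\mapsto v$ is conformal for $|w|>1$.

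On $|w|=e^{\gamma'}$ there are between one and three singular points. They come from zeros of $h+\eta'$, which give poles, and possibly from $v_b$. The point $v_b$ is singular because, for $\kappa>0$,

$$h(v)=\frac\delta\kappa\,v-\Big(\frac\delta\kappa-1\Big)S(v)$$

has a square-root branch point there, whereas holomorphy of $J'$ would imply holomorphy of $h=e^J-\eta'$. At each singular point, the function has a convergent expansion in powers of $(1-w/w_i)^{1/2}$ with finitely many negative terms.

The cited theorem thus applies to the part with positive powers. Keeping the dominant terms gives

$$jJ_j=e^{-\gamma'j}\,j^{a}\Big(\sum_{i=1}^qC_i'\omega_i^j+o(1)\Big),$$

with $a$ real, $1\le q\le3$, $C_i'\ne0$, and distinct $\omega_i$ of modulus one. The Vandermonde matrix of the $\omega_i$ is invertible. So among any $q$ consecutive values of $j$, at least one makes the sum exceed a fixed positive constant in modulus. This proves (18).

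**Step 3: arbitrary losses.** By (16), $p_j=0$ for $j>N$. Choose $j\in\{N+1,N+2,N+3\}$ satisfying (18). Then (17) gives $\mathrm{Err}_{\rm Lim}(\ell_N)\ge e^{-\gamma'N-o(N)}$, uniformly over losses. Letting $\eta'\downarrow\eta$ completes the proof of (c). It also proves (b) when $\lambda_*=1$.

**Step 4: stable losses.** Let $\lambda_*<1$, and put $W_N=\sup_\mu\mathbb E_\mu|\ell_N|\le e^{o(N)}$. At $v=k/N$, exactly $k$ draws come from $\nu_1$ with probability at least $1/(N+1)$. Hence $|\beta_k|\le(N+1)W_N$, and (16) gives

$$|p(v)|\le(N+1)W_N\,\Lambda(v)^N\quad\text{for all complex }v.$$

Shifting the contour in the Fourier integral, we obtain for $1\le j\le N$

$$|p_j|\le(N+1)W_N\inf_{g\ge0}e^{-jg}(\cosh g)^N\le e^{-NI(j/N)+o(N)}.$$

Fix $\lambda\in(\lambda_*,1)$, and take $\eta'$ so close to $\eta$ that $I(\lambda)>\gamma'\lambda$. Choose $j=\lambda N+O(1)$ satisfying (18). Then $|p_j|=o(|J_j|)$, and (17) gives

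$$\mathrm{Err}_{\rm Lim}(\ell_N)\ge e^{-\gamma'\lambda N-o(N)}.$$

Letting $\eta'\downarrow\eta$ and then $\lambda\downarrow\lambda_*$ proves (b). ∎

### A.5 Lower Bound in Theorem 3.3

Let $\alpha>1/2$, so that $\delta>\kappa$. Use the family $\mu_v$ of Appendix A.4 with $M'=M$ and arbitrarily small $\iota$. A true negative lies near $M$ with probability $h=h(v)$, and near $m$ otherwise. Hence $\mathcal L_{\rm Sup}(\mu_v)=G(h)+O(\iota)$, where

$$G(h)=\sum_{k=0}^N\binom Nkh^k(1-h)^{N-k}g(k),\qquad g(x)=\log\Big(1+\frac{Nm+x(M-m)}s\Big).$$

The coefficient $g_N$ of $h^N$ in $G$ is the $N$-th forward difference of $g$ at $0$. It equals $g^{(N)}(x)$ for some $x\in[0,N]$, so

$$|g_N|\ge(N-1)!\Big(\frac{M-m}{(N+1)M}\Big)^N\ge e^{-CN}.$$

Substitute $v=(1-\kappa)S+\kappa S^2$ and $h=(1-\delta)S+\delta S^2$. With $p$ as in (16), write

$$U(S)=G(h)-p(v)=\sum_{k\le2N}u_kS^k.$$

On $[0,1]$ we have $|U|\le\mathrm{Err}_{\rm Sup}(\ell_N)+O(\iota)$.

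The linear functional $N(1-\kappa)u_{2N}-\kappa u_{2N-1}$ vanishes on $v^j$ for $j\le N$ and on $h^j$ for $j<N$. On $h^N$ it equals $N\delta^{N-1}(\delta-\kappa)$. Therefore

$$N\delta^{N-1}(\delta-\kappa)\,|g_N|\le N\max_k|u_k|.$$

On $|S|=1$ we have $\Lambda(S)\le3<\cosh\log6$. Lemma A.1(i) with $D=2$ and Cauchy's estimate give $|u_k|\le6^{2N}\max_{[0,1]}|U|$. Letting $\iota\to0$, we conclude that

$$\mathrm{Err}_{\rm Sup}(\ell_N)\ge36^{-N}\delta^{N-1}(\delta-\kappa)\,|g_N|\ge e^{-C'N}.\qquad∎$$

### A.6 Proof of Corollary 3.4

The upper bounds follow from Theorems 3.2(a) and 3.3 by the triangle inequality.

For the lower bounds, let $\mu$ concentrate at $m$ with $N$ fixed. Both targets tend to $\log(1+Nm/s)$. The expectation of $\ell_{\rm BCL}$ tends to $\log(1+\Omega_Nm/s)$, where the trapezoidal rule gives

$$\Omega_N=\sum_{i=1}^Nh'(1-i/N)=N-\frac{h'(1)-h'(0)}2+O(1/N).$$

Both errors are therefore at least $\frac{h'(1)-h'(0)}{2N}-O(N^{-2})$. If $\alpha>1/2$, then

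$$h'(1)=\frac{1+\delta}{1+\kappa}>1>\frac{1-\delta}{1-\kappa}=h'(0),$$

so the leading constant is positive. ∎
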